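# Tight Approximation Bounds for Allocating a Railway Track with Headways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Configuration models for railway track allocation can accommodate headway constraints and still have polynomially solvable LP-relaxations. We determine, up to a constant factor and assuming P ≠ NP, how strong any polynomially solvable relaxation can be on one track. The track is used in one direction and without overtaking. Every train has a fixed running time, a minimal headway, a departure window and a positive weight, and the input is time-expanded. Let $\omega$ be the ratio of the largest to the smallest weight per unit of minimal headway. We give a polynomial algorithm with approximation ratio $6(1+\ln\omega)$, and $4(1+\ln\omega)$ if the minimal headways are equal. The configuration LP can have integrality gap $n$ for $n$ trains, even if $\omega=1$, but at most $n$ additional inequalities reduce the gap to the ratios above. Conversely, for every fixed, sufficiently large $\omega$ it is NP-hard to estimate the optimum within a factor of $(\ln\omega)/27$. Our construction also shows that orienteering with time windows in the Euclidean plane has no constant factor approximation unless P = NP.

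**Key words:** track allocation, headways, integrality gap, hardness of approximation, orienteering with time windows

## 1 Introduction

Much of the capacity of a railway line is consumed by differences in speed. A fast train cannot pass a slow one on the open track, so it must be held back by the difference of their running times, on top of the safety margin. Headway constraints of this kind are a standard part of timetabling models, see Caprara et al. [2002] and Lukac [2004].

Borndörfer & Schlechte [2007] introduced a formulation of the track allocation problem that selects a conflict-free *configuration* of trips on every track. For block conflicts, they proved that its LP-relaxation is polynomially solvable and as strong as the one with all clique inequalities. They recommended it in particular because it adapts easily to headways, see also Schlechte [2012]. This leaves open how close the resulting bound is to the optimum, and how close the bound of any tractable model can be.

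We answer these questions for one track, the unit from which configuration models are assembled. With block conflicts this case is well understood: it is a machine scheduling problem whose time-indexed LP has integrality gap at most 2, see Bar-Noy et al. [2001].

With headways, the problem becomes a case of *orienteering with time windows*, in which the customers lie on a line and have service times. The line case goes back to Tsitsiklis [1992], and Bar-Yehuda et al. [2005] approximate it within $O(\log n)$ when there are no service times. For general metrics, Bansal et al. [2004] obtain the ratio $O(\log^2 n)$, and Chekuri & Korula [2007] obtain ratios that depend on the window lengths. The closest earlier work is the preprint arXiv:2612.20885 [2026]. It gives matching non-constant upper and lower bounds for general graphs under a complexity assumption, and it shows that constant ratios are NP-hard to achieve on ultrametrics, even with unit prizes. That lower bound does not cover the one-dimensional distances that come from speed differences.

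We show in this article that the difficulty of one track is governed by the *spread* $\omega$ of the weights per unit of minimal headway. In a track auction, this is the spread of the bids per minute. For fixed running times, departure windows and time-expanded input, the best polynomial time approximation ratio is $\Theta(1+\log\omega)$ unless P = NP. The same is true of the best integrality gap of a polynomially solvable relaxation, and a strengthened configuration model attains it. In particular, with equal minimal headways the maximum number of trains can be approximated within a factor of 4, whatever the speeds and windows, while no constant is possible for arbitrary weights. The lower bound is asymptotic, and its instances have many different running times. It carries over to orienteering with time windows in the Euclidean plane, a problem that has an approximation scheme when there are no windows, see Chen & Har-Peled [2006].

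Section 2 states the problem and shows that the plain configuration model can be off by a factor of $n$. Section 3 gives the algorithm and the strengthened model. Sections 4.1 and 4.2 construct hard instances, and Section 4.3 combines the two bounds into our main theorem. Section 5 treats the plane and shows that the upper bound does not extend to two tracks.

## 2 The One-Track Allocation Problem

A set $I$ of $n$ *trains* applies for one track, all in the same direction. Train $i$ has an integer *running time* $p_i\ge0$, an integer *minimal headway* $h_i\ge1$, a *departure window* $[r_i,d_i]$ with integer endpoints, and a *weight* $w_i>0$. A *trip* is a pair $(i,t)$ with $t\in[r_i,d_i]\cap\mathbb Z$. Let $A_i$ be the set of trips of train $i$ and $A$ the set of all trips. As usual in time-expanded models, the input lists $A$ explicitly.

A trip $(j,t')$ *may follow* a trip $(i,t)$ if it departs at least $h_i$ later and arrives at least $h_i$ later, that is, if

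$$t'-t\ \ge\ h_i+(p_i-p_j)^+, \tag{1}$$

where $y^+:=\max\{y,0\}$. This relation is transitive. It does not change if a constant is added to all running times, so running time 0 is only a notational convenience.

A *configuration* is a sequence of trips each of which may follow its predecessor. A *schedule* is a configuration with at most one trip per train, and its weight is the total weight of its trains. The *one-track allocation problem* asks for a schedule of maximum weight OPT. The *spread* of an instance is

$$\omega:=\frac{\max_i w_i/h_i}{\min_i w_i/h_i}.$$

| symbol | description | symbol | description |
|---|---|---|---|
| $p_i$ | running time | $w_i$ | weight |
| $h_i$ | minimal headway | $A_i$ | trips of train $i$ |
| $[r_i,d_i]$ | departure window | $\omega$ | spread |

Table 1: Notation for the one-track allocation problem.

On one track, the LP-relaxation of the path configuration problem of Borndörfer & Schlechte [2007] has a variable $x_a$ for every trip and a variable $y_q$ for every configuration:

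$$
\begin{array}{lll}
\text{(PCP)} & \max\ \sum_{i\in I}\sum_{a\in A_i} w_i x_a & \\
\text{(i)} & \sum_{a\in A_i}x_a\le 1 & \forall i\in I\\
\text{(ii)} & \sum_q y_q\le 1 & \\
\text{(iii)} & x_a\le\sum_{q\ni a}y_q & \forall a\in A\\
\text{(iv)} & x,y\ge 0. &
\end{array}
$$

A configuration may contain many trips of the same train, and under (1) this can ruin the bound. Let $h_i=w_i=1$, $[r_i,d_i]=[(i-1)n,\,in-1]$ and $p_i=2n(n-i)+1$ for $i=1,\dots,n$. If $i<j$, every trip of $j$ departs later and arrives earlier than every trip of $i$, so $\mathrm{OPT}=1$. But each $A_i$ is a configuration. Giving these $n$ configurations and all trips the value $1/n$ yields an LP-solution of value $n$.

**Observation 1.** *Under the headways (1), the integrality gap of* (PCP) *can be $n$, even if all weights and minimal headways equal 1.*

## 3 A Strengthened Configuration Model

### 3.1 Guillotine Schedules

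Put $\xi_i:=p_i/2$, and describe a trip $(i,t)$ by its *passing time* $s:=t+\xi_i$. Then (1) becomes

$$s'-s\ \ge\ h_i+|\xi_i-\xi_j|. \tag{2}$$

A schedule is therefore a walk of speed at most 1 on a line, which rests for $h_i$ time units at the *location* $\xi_i$ of each scheduled train. We may allow real passing times: keeping the order and letting every train depart as early as possible restores integer departure times.

Let $\rho_i:=r_i+\xi_i$, number the trains such that $\rho_1\le\dots\le\rho_n$, and represent train $i$ by the point $(\xi_i,i)$. A sequence of trains is *guillotine* if it has length at most 1, or if it is the concatenation of two nonempty guillotine sequences whose points are strictly separated by a horizontal or a vertical line. Such a sequence cannot repeat a train. A schedule is guillotine if its sequence of trains is.

Guillotine schedules can be optimized by the dynamic program familiar from cutting problems. Call the set of trains in an axis-parallel rectangle a *box*. There are $O(n^4)$ boxes. Let $\Gamma(\Omega,a,b)$ be the maximum weight of a guillotine schedule with trains from the box $\Omega$, first trip $a$ and last trip $b$, or $-\infty$ if there is none. The case $a=b$ is trivial. Otherwise,

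$$\Gamma(\Omega,a,b)=\max\ \big(\Gamma(\Omega',a,b')+\Gamma(\Omega'',a',b)\big).$$

The maximum ranges over all ordered splits of $\Omega$ by a horizontal or vertical line into nonempty boxes $\Omega',\Omega''$, and over all trips $b',a'$ such that $a'$ may follow $b'$. Hence:

**Observation 2.** *A guillotine schedule of maximum weight can be computed in polynomial time.*

We now show that guillotine schedules can use a constant fraction of the capacity of the track. The idea is to serve each train at the first opportunity along a given walk.

**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be continuous, and let $X$ be a set of trains whose encounter times $e_j:=\min\{s\ge\rho_j: f(s)=\xi_j\}$ exist. Suppose that $f(\rho_j)\le\xi_j$ for all $j\in X$, or that $f(\rho_j)\ge\xi_j$ for all $j\in X$. Then sorting $X$ by encounter time, with ties broken by number, gives a guillotine sequence.*

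*Proof.* By reflection, assume the first alternative. Then $f<\xi_j$ on $[\rho_j,e_j)$. The hypotheses pass to subsets of $X$, so it suffices to find one admissible cut when $|X|\ge2$.

Let $i$ be the first train of maximum location in the sequence. Split the sequence into the parts $X_<,X_=,X_>$ with $e_j<e_i$, $e_j=e_i$ and $e_j>e_i$. The trains in $X_=$ have location $f(e_i)=\xi_i$, and those in $X_<$ have smaller locations. For $j\in X_>$, the inequality $f(e_i)\ge\xi_j$ shows that $e_i\notin[\rho_j,e_j)$, so $\rho_j>e_i$. Every $k\in X\setminus X_>$ has $\rho_k\le e_k\le e_i$.

Thus, if $X_>\neq\emptyset$, a horizontal line separates it from the rest. If $X_>=\emptyset$ and $X_<\neq\emptyset$, a vertical line separates $X_<$ from $X_=$. If $X=X_=$, the sequence is sorted by number and any cut will do. ∎

Write $h(X):=\sum_{i\in X}h_i$. Put $\alpha:=4$ if all minimal headways are equal, and $\alpha:=6$ otherwise.

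**Lemma 2.** *For every schedule with train set $X$ there is a guillotine schedule with train set $Y\subseteq X$ and $h(Y)\ge h(X)/\alpha$.*

*Proof.* Let $s_j$, $j\in X\ne\emptyset$, be the passing times. Let $f$ equal $\xi_j$ on $[s_j,s_j+h_j]$, be linear between these intervals, and be constant before the first and after the last. Let $c(s)$ be the measure of $(-\infty,s]\cap\bigcup_j[s_j,s_j+h_j]$, and put $\bar c(s):=s-c(s)$. By (2),

$$|f(s')-f(s)|\le \bar c(s')-\bar c(s)\qquad\text{for } s\le s'. \tag{3}$$

The intervals $O_j:=[c(s_j),c(s_j)+h_j)$ are pairwise disjoint, and $e_j\le s_j$. Choose $X'\subseteq X$ with $h(X')\ge h(X)/2$ that satisfies one of the alternatives of Lemma 1.

Scan $X'$ in the order of Lemma 1, starting with $b:=-\infty$. For train $j$, put $u_j:=\max\{b,c(e_j)\}$. If $u_j>c(s_j)$, *reject* $j$. Otherwise *accept* it, give it the passing time $s_j':=\bar c(e_j)+u_j$, and set $b:=u_j+h_j$.

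For an accepted train we have $\rho_j\le e_j\le s_j'\le\bar c(s_j)+c(s_j)=s_j$, so its window is respected. For consecutive accepted trains $i,j$, inequality (3) gives $s_j'-s_i'\ge|\xi_i-\xi_j|+h_i$. By Lemma 1, the set $Y_1$ of accepted trains therefore has a guillotine schedule. The set $B:=\bigcup_{j\in Y_1}[u_j,u_j+h_j)$ has measure $h(Y_1)$.

We claim that $[c(e_j),c(s_j)]\subseteq B$ for every rejected $j$. When $j$ is scanned, $b>c(s_j)$. Let $i$ be the last train accepted before $j$ with $u_i=c(e_i)$; the first accepted train has this property. The intervals of $i$ and of the trains accepted since then cover $[c(e_i),b)$ without a gap. As $c(e_i)\le c(e_j)$, the claim follows.

Suppose that all minimal headways equal $h$. Then the numbers $c(s_j)$ are distinct multiples of $h$, and $B$ contains exactly $|Y_1|$ multiples of $h$. So at most $|Y_1|$ trains are rejected, and $h(Y_1)\ge h(X)/4$.

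In general, the rejected trains with $O_j\subseteq B$ have total minimal headway at most $h(Y_1)$. Let $Y_2$ be the set of the other rejected trains. For $j\in Y_2$, the interval $O_j$ contains the right endpoint of the component of $B$ that contains $[c(e_j),c(s_j)]$. Different trains of $Y_2$ thus belong to different components, so $e_j$ and $s_j$ order $Y_2$ in the same way. By Lemma 1, the original schedule restricted to $Y_2$ is guillotine. Since $h(X')\le2h(Y_1)+h(Y_2)$, one of $Y_1$ and $Y_2$ is as required. ∎

### 3.2 Valid Inequalities

Scale the weights such that $\min_i w_i/h_i=1$. For $\theta>0$ let $I_\theta:=\{i: w_i/h_i\ge\theta\}$, and let $G(\theta)$ be the maximum of $h(Y)$ over the train sets $Y\subseteq I_\theta$ of guillotine schedules. Observation 2 computes $G(\theta)$. By Lemma 2, applied to the trains from $I_\theta$ in a schedule, every schedule satisfies

$$\text{(v)}\qquad\sum_{i\in I_\theta}\sum_{a\in A_i}h_ix_a\le\alpha\,G(\theta)\qquad\forall\,\theta\in(0,\omega].$$

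These are at most $n$ distinct inequalities. Let (PCP⁺) be (PCP) together with (v). Pricing a configuration remains a longest path problem in an acyclic digraph, so (PCP⁺) is polynomially solvable, see Grötschel et al. [1988].

Let $\Gamma$ be the maximum weight of a guillotine schedule. Then $\Gamma\ge\max\{1,\theta\}\,G(\theta)$, and every solution of (PCP⁺) has the value

$$\int_0^\omega\sum_{i\in I_\theta}\sum_{a\in A_i}h_ix_a\,d\theta\ \le\ \int_0^\omega\frac{\alpha\Gamma}{\max\{1,\theta\}}\,d\theta\ =\ \alpha(1+\ln\omega)\,\Gamma .$$

We have shown:

**Theorem 1.** *A schedule of weight $\Gamma$ and the value $v_{\rm LP}(\mathrm{PCP}^+)$ can be computed in polynomial time, and*

$$\Gamma\le\mathrm{OPT}\le v_{\rm LP}(\mathrm{PCP}^+)\le\alpha(1+\ln\omega)\,\Gamma .$$

## 4 Limits of Tractable Models

The lower bound has two steps. We first construct a hard problem in which each running time may be used only during prescribed periods, and in which a good solution keeps the track almost permanently busy. We then enforce these periods with ordinary windows, by filling them with small, valuable copies of the instance itself.

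Throughout, we fix a 3SAT formula of size $\nu\ge2$ and an integer $K\ge2$, and put $\varepsilon:=1/K$.

### 4.1 Patterns

Consider points $(p,t)$ with a *position* $p$ and a *time* $t$. Write $(p,t)\preceq(p',t')$ if $t\le t'$ and $t+p\le t'+p'$. A *chain* is a finite set that is totally ordered by $\preceq$. Along a chain, the position drops by no more than the time that passes. So the consecutive points of a chain in a rectangle of width $W$ and duration $T$ satisfy

$$\sum_c|p_{c+1}-p_c|\le 2T+W. \tag{4}$$

A *pattern* with width $W$, duration $T$ and cell length $\Lambda$ is a set $F\subseteq\{0,\dots,W-1\}\times[0,T)$ that is a union of *cells* $\{p\}\times[t,t+\Lambda)$ with integer $t$. A *traversal* is a sequence of cells of $F$, exactly one for each position, in which consecutive cells starting at $(p,t)$ and $(p',t')$ satisfy $t'\ge t+\Lambda+(p-p')^+$.

We start from *label cover*. An instance consists of a bipartite multigraph $(V_1\cup V_2,E)$ with $m$ vertices, none of them isolated, and a map $\pi_e:\{1,\dots,Q\}\to\{1,\dots,Q\}$ for each edge. A labeling $a(\cdot)$ of the vertices satisfies $e=xy$, where $x\in V_1$ and $y\in V_2$, if $\pi_e(a(x))=a(y)$. We use the following consequence of the theorems of Arora et al. [1998] and Raz [1998].

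*For every integer $\ell\ge1$, one can construct in time $\nu^{O(\ell)}$ a label cover instance in which all edges can be satisfied if the formula is satisfiable, and at most a fraction $2^{-\ell}$ of them otherwise.*

We choose

$$\kappa:=12K,\qquad H:=\lceil48K(1+\ln\kappa)\rceil,\qquad \ell:=\lceil\log_2(3K\kappa^2)\rceil,\qquad \eta:=\frac1{4KH},$$

$$\Lambda:=m/\eta,\qquad D:=1+9\Lambda/\eta,\qquad R:=QD/\eta .$$

Note that $(1+2\eta)^H\le e^{\varepsilon/2}\le1+\varepsilon\le2$.

Next we form a set system in the manner of Lund & Yannakakis [1994]. Let $2^{b-1}\le Q<2^b$, and identify each label with its binary expansion, a nonzero vector of $\mathbb F_2^b$. Put $U:=E\times\mathbb F_2^b$ and, for $x\in V_1$ and $y\in V_2$,

$$U(x,a):=\{(e,z):x\in e,\ \langle\pi_e(a),z\rangle=1\},\qquad U(y,a):=\{(e,z):y\in e,\ \langle a,z\rangle=0\}.$$

The size $u_v:=|U(v,a)|=2^{b-1}\deg(v)$ does not depend on $a$, and $\sum_v u_v=u:=|U|$. If a labeling satisfies all edges, the sets $U(v,a(v))$ partition $U$.

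We compose this system with itself $H$ times. Such a composition, and its analysis as a branching process that dies out, are ideas of Halperin & Krauthgamer [2003] for the group Steiner problem. Our task is to realize them on a line and with almost no idle time.

Let $F_0$ be one cell, with $W_0:=1$ and $T_0:=\Lambda$. For $k=1,\dots,H$, the pattern $F_k$ is defined as follows.

- Its width is $W_k:=RuW_{k-1}$. The positions are divided into $R$ consecutive *bands*, numbered from 0. Each band is divided into $u$ *strips* of width $W_{k-1}$, one for each element of $U$.
- Time is divided into $m$ *phases*, one for each vertex, and each is followed by a pause of length $W_k$. The phase of $v$ consists of $R+QD$ *slots* of length $u_vT_{k-1}$, numbered from 0.
- For each vertex $v$, label $a$ and band $\beta$, slot $\beta+aD$ of the phase of $v$ contains the *group* $(v,a,\beta)$. It consists of $u_v$ translates of $F_{k-1}$, one after the other in time. From left to right, they occupy the strips of band $\beta$ that belong to $U(v,a)$.

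The duration is $T_k=(1+\eta)RuT_{k-1}+mW_k$. Therefore

$$\frac{T_k}{\Lambda W_k}=(1+\eta)\frac{T_{k-1}}{\Lambda W_{k-1}}+\eta,\qquad\text{and so}\qquad 1\le\frac{T_k}{\Lambda W_k}\le(1+2\eta)^k\le1+\varepsilon. \tag{5}$$

Put $F:=F_H$, $W:=W_H$ and $T:=T_H$. Both $T$ and the time needed to construct $F$ are $\nu^{O(K\log^2K)}$.

**Lemma 3.** *If the formula is satisfiable, then $F$ has a traversal.*

*Proof.* Take a labeling that satisfies all edges, and use induction on $k$. In the phase of $v$, run through the groups $(v,a(v),\beta)$ for $\beta=0,\dots,R-1$, and traverse each of their translates of $F_{k-1}$. Within a phase, these translates follow each other in time and lie further and further to the right. Between phases, the pause allows any change of position. Every strip of every band is used exactly once. ∎

**Lemma 4.** *A chain in a translate of $F_k$ meets at most $(1+2\eta)R$ groups of each phase.*

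*Proof.* The groups of a phase are disjoint. Select one point of the chain from each group that it meets. By (4) and (5), the position changes between consecutive selected points sum to at most

$$2(1+\eta)RuT_{k-1}+W_k\le9\Lambda W_k.$$

The bands of two groups in the same slot differ by at least $D$. Two consecutive selected points in the same slot thus differ in position by at least $(D-1)W_k/R=9\Lambda W_k/(\eta R)$. Hence there are at most $\eta R$ such pairs. The phase has $(1+\eta)R$ slots, and the claim follows. ∎

**Lemma 5.** *If the formula is unsatisfiable, then every chain in $F$ has at most $\varepsilon W$ distinct positions.*

*Proof.* Fix a chain, and choose a position $p$ uniformly at random. For $k=H,\dots,1$, consider the interval $[jW_k,(j+1)W_k)$, $j\in\mathbb Z$, that contains $p$. Within it, $p$ lies in some band $\beta_k$ and strip $(e_k,z_k)$. All these *digits* $\beta_k,e_k,z_k$ are independent and uniform.

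Among the translates of $F_k$ in the construction of $F$, let $Z_k$ count those that the chain meets and whose range of positions contains $p$. Then $Z_H\le1$, and $Z_k$ depends only on the digits of levels above $k$. We have to show that $\Pr[Z_0>0]\le\varepsilon$.

*One level.* Fix $k\ge1$ and condition on the digits above $k$. Let $c(v,a,\beta)$ be the number of the $Z_k$ translates in which the chain meets the group $(v,a,\beta)$. Write $\beta$, $e=xy$ and $z$ for the digits of level $k$, and put

$$M_k:=\sum_a c(x,a,\beta)+\sum_a c(y,a,\beta),$$

$$Y_k:=\sum_{a:\ \langle\pi_e(a),z\rangle=1}c(x,a,\beta)+\sum_{a:\ \langle a,z\rangle=0}c(y,a,\beta).$$

A group has at most one translate in each strip, so $Z_{k-1}\le Y_k\le M_k$. The mean of $Y_k$ over $z$ is $M_k/2$. By Lemma 4, the mean of $M_k/2$ over $\beta$ is at most $(1+2\eta)Z_k$. Without the conditioning, it follows that $\mathbb E M_k\le2(1+2\eta)^H\le4$, and so

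$$\Pr[M_k>\kappa]\le4/\kappa=\varepsilon/3. \tag{6}$$

Call level $k$ *consistent* if $c(x,a,\beta)>0$ and $c(y,\pi_e(a),\beta)>0$ for some $a$. Fix the higher digits and $\beta$. Give every vertex $v$ an independent uniform label among those with $c(v,a,\beta)>0$, or any label if there is none. An edge for which level $k$ is consistent and $M_k\le\kappa$ is then satisfied with probability at least $\kappa^{-2}$. Therefore

$$\Pr[\text{level } k\text{ is consistent and }M_k\le\kappa]\le\kappa^22^{-\ell}\le\varepsilon/3. \tag{7}$$

Let $\mathcal E_k$ be the event that $0<M_k\le\kappa$ and level $k$ is not consistent. It does not depend on $z$. On $\mathcal E_k$, no vector occurs with a positive coefficient in both sums of $Y_k$. Distinct nonzero vectors have pairwise independent inner products with $z$. After collecting terms, $Y_k$ is thus a combination of pairwise independent fair bits, with positive integer coefficients that sum to $M_k$. Its variance over $z$ is at least $M_k/4$.

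*All levels.* Define $\Phi(0):=0$, $\Phi(s):=s+s\ln(\kappa/s)$ for $0<s\le\kappa$, and $\Phi(s):=\kappa$ for $s>\kappa$. This function is nondecreasing and concave, and $\Phi(\lambda s)\le\lambda\Phi(s)$ for $\lambda\ge1$. If $0<M_k\le\kappa$, then $\Phi(s)+s^2/(2M_k)$ is still concave on $[0,M_k]$, because $\Phi''(s)=-1/s$. By Jensen's inequality, the mean of $\Phi(Y_k)$ over $z$ is at most $\Phi(M_k/2)$ in all cases, and at most $\Phi(M_k/2)-1/8$ on $\mathcal E_k$. Applying Jensen's inequality once more, to $\beta$ and $e$, gives

$$\mathbb E\,\Phi(Z_{k-1})\le(1+2\eta)\,\mathbb E\,\Phi(Z_k)-\tfrac18\Pr[\mathcal E_k].$$

Multiplying by $(1+2\eta)^{k-1}$ and summing, we obtain

$$\sum_{k=1}^H\Pr[\mathcal E_k]\le8(1+2\eta)^H\Phi(1)\le16(1+\ln\kappa).$$

By the choice of $H$, some $k$ has $\Pr[\mathcal E_k]\le\varepsilon/3$. For this $k$, (6) and (7) give $\Pr[M_k>0]\le\varepsilon$. Finally, $Z_0>0$ implies $Z_{k-1}>0$ and hence $M_k>0$. ∎

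### 4.2 Guards

We now construct one-track instances $\mathcal B_0,\dots,\mathcal B_K$ in which all minimal headways equal 1. Put

$$g:=32K,\qquad J:=gT,\qquad S_k:=(3J)^k .$$

All running times and departure times of $\mathcal B_k$ will lie in $\{0,\dots,S_k-1\}$. The instance $\mathcal B_0$ has no trains. For $k\ge1$, write $S:=S_{k-1}$ and $\delta:=3S$, and divide $[0,S_k)$ into the *bins* $[\delta j,\delta(j+1))$, $j=0,\dots,J-1$. The instance $\mathcal B_k$ has two kinds of trains.

- For each position $p$ there are $g\Lambda S$ *free trains* with weight 1, running time $g\delta p$ and window $[0,S_k-1]$.
- For each pair of integers $(p,j)$ with $(p,j/g)\in F$ there is a *guard* $(p,j)$. This is a copy of $\mathcal B_{k-1}$ in which running times are increased by $g\delta p$, windows are shifted by $\delta j+S$, and weights are tripled.

The trains of guard $(p,j)$ depart in the middle third of bin $j$. All running times are less than $g\delta W\le g\delta T=S_k$, as required. The weights in $\mathcal B_K$ are $1,3,\dots,3^{K-1}$. Its number of trips and its construction time are

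$$J^{O(K)}=\nu^{O(K^2\log^2K)}. \tag{8}$$

We measure weight in $\mathcal B_k$ in multiples of $L_k:=S_k/3$. For $k\ge 1$ we have $L_k=JS$, and a weight of $\lambda L_{k-1}$ in $\mathcal B_{k-1}$ becomes a weight of $\lambda S$ in a guard.

**Lemma 6.** *If the formula is satisfiable, then $\mathcal B_K$ has a schedule of weight at least $KL_K/2$.*

*Proof.* Let $\lambda_kL_k$ be the optimum of $\mathcal B_k$. A traversal of $F$ contains $g\Lambda W$ points $(p,j/g)$ with integer $j$, namely $g\Lambda$ for each position. For each such point, let $S$ free trains of position $p$ depart at the times $\delta j,\dots,\delta j+S-1$, and append an optimal schedule of guard $(p,j)$.

These trips satisfy (1) among themselves. They depart in bin $j$ and arrive in $[\delta(gp+j),\delta(gp+j+1))$. Along the traversal, the integers $j$ and $gp+j$ both increase strictly, so all trips together form a schedule. By (5),

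$$\lambda_k\ge\frac{g\Lambda W}{J}(1+\lambda_{k-1})\ge\frac{1+\lambda_{k-1}}{1+\varepsilon}.$$

As $\lambda_0=0$, we get $\lambda_K\ge K\big(1-(1+1/K)^{-K}\big)\ge K/2$. ∎

For later use, we prove the converse for a wider class of solutions, in which trains may be split. A *relaxed schedule* is a finite sequence of *events* $(i_c,t_c,\mu_c)$. Each consists of a train $i_c$, a real time $t_c\in[r_{i_c},d_{i_c}+1)$ and an *amount* $\mu_c>0$. The amounts of each train must sum to at most 1, and

$$t_b-t_a\ \ge\ (p_{i_a}-p_{i_b})^++\sum_{c=a}^b\mu_c-1\qquad\text{for all }a\le b. \tag{9}$$

The weight is $\sum_c\mu_cw_{i_c}$. Every schedule of $\mathcal B_k$ is a relaxed schedule with amounts 1, and every subsequence of a relaxed schedule is a relaxed schedule. Write $\hat t_c:=t_c+p_{i_c}$ for the arrival time of an event. Then (9) implies

$$t_b>t_a-1\quad\text{and}\quad\hat t_b>\hat t_a-1\qquad\text{for }a<b. \tag{10}$$

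**Lemma 7.** *If the formula is unsatisfiable, then every relaxed schedule of $\mathcal B_K$ has weight less than $12L_K$.*

*Proof.* Let $\lambda_kL_k$ now be the supremum of the weights of relaxed schedules of $\mathcal B_k$. Fix a relaxed schedule of $\mathcal B_k$, $k\ge1$, and call a guard *used* if it has an event.

*Used guards.* An event $c$ of guard $(p,j)$ satisfies

$$S\le t_c-\delta j<2S,\qquad S\le\hat t_c-\delta(gp+j)<3S-1. \tag{11}$$

Suppose that an event of guard $(p,j)$ precedes an event of guard $(p',j')$. Then (10), (11) and integrality give $j\le j'$ and $gp+j\le gp'+j'$. So the points $(p,j/g)$ of the used guards form a chain in $F$. By Lemma 5, it has at most $\varepsilon W$ distinct positions.

Call two consecutive points of this chain a *change* if their positions differ. By (4), there are at most $2T+W\le3J/g$ changes. Let $\varphi J$ be the number of bins without a used guard. Two guards in one bin have different positions, so at most $(1-\varphi+3/g)J$ guards are used. Each contributes weight at most $\lambda_{k-1}S$.

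*Free trains in locked bins.* Call bin $j$ *locked* if the guards $(p,j-1)$ and $(p,j+1)$ are both used for some $p$. Let $a$ and $b$ be events of these two guards, respectively. Let $c$ be an event of a free train of position $p'$ with $t_c$ in bin $j$. By (11), $t_a<t_c-1$ and $t_b>t_c+1$, so (10) forces $a<c<b$. Using (10) and (11) again,

$$\delta(gp+j-1)\le\hat t_a-1<\hat t_c<\hat t_b+1<\delta(gp+j+2).$$

On the other hand, $\hat t_c\in[\delta(gp'+j),\delta(gp'+j+1))$. Hence $g|p-p'|<2$, and $p'=p$. Free trains in locked bins therefore belong to at most $\varepsilon W$ positions. By (5), they contribute weight at most $\varepsilon W\cdot g\Lambda S\le\varepsilon JS$.

*Free trains in other bins.* If bin $j$ is not locked, then it is the first or the last bin, or a neighboring bin has no used guard, or some change has its first point in bin $j-1$ or $j$. The number of such bins is at most

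$$2+2\varphi J+6J/g\le(2\varphi+8/g)J.$$

Apply (9) to the first and the last event whose time lies in a given bin. This shows that the total amount in the bin is at most $\delta+1\le4S$.

Adding the three contributions and dividing by $L_k=JS$ gives at most

$$\Big(1-\varphi+\frac3g\Big)\lambda_{k-1}+\varepsilon+8\varphi+\frac{32}g\ \le\ 2\varepsilon+\Big(1+\frac\varepsilon{10}\Big)\max\{8,\lambda_{k-1}\}.$$

This is a bound on $\lambda_k$. By induction, $\lambda_k\le(8+2\varepsilon k)(1+\varepsilon/10)^k$, and so $\lambda_K\le10e^{1/10}<12$. ∎

### 4.3 Comparison of the Bounds

Lemmas 6 and 7 separate satisfiable from unsatisfiable formulas by a factor of more than $K/24$. The instances have unit minimal headways and spread $3^{K-1}$.

The same gap can be obtained with unit weights. Put $\sigma:=3^{K-1}$. Replace each train $i$ of $\mathcal B_K$ by $w_i$ trains with weight 1, minimal headway $\sigma/w_i$, running time $\sigma p_i$ and window $[\sigma r_i,\sigma(d_i+1)-1]$. The spread is again $\sigma$.

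A schedule of $\mathcal B_K$ gives a schedule of the same weight in the new instance: replace the trip $(i,t)$ by departures at the times $\sigma t+c\sigma/w_i$, $c=0,\dots,w_i-1$. Conversely, take a schedule of the new instance, divide all times by $\sigma$, and give each piece of train $i$ the amount $1/w_i$. Summing (1) yields (9), so this is a relaxed schedule of $\mathcal B_K$ of the same weight.

Call a number in $[\mathrm{OPT},\lambda\cdot\mathrm{OPT}]$ a *$\lambda$-estimate*. An approximation algorithm with ratio $\lambda$ provides such a number, and so does a relaxation with integrality gap at most $\lambda$. We arrive at our main result.

**Theorem 2.** *The following holds for the one-track allocation problem with time-expanded input.*

1. *For instances of spread at most $\omega$, there are a polynomial approximation algorithm and a polynomially solvable LP-relaxation whose ratio and integrality gap are at most $6(1+\ln\omega)$. If all minimal headways are equal, they are at most $4(1+\ln\omega)$.*
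2. *For every fixed $\omega\ge e^{27}$, it is NP-hard to compute a $\frac{\ln\omega}{27}$-estimate for instances of spread at most $\omega$.*
3. *For unrestricted spread and fixed $\gamma<1/2$, no polynomial algorithm computes an $O(\log^\gamma n)$-estimate, unless every problem in NP has a deterministic quasi-polynomial algorithm.*

*Statements 2 and 3 remain true if all minimal headways equal 1. They also remain true if, instead, all weights equal 1.*

*Proof.* Statement 1 is Theorem 1. For both families of instances above, a $K/24$-estimate decides whether the formula is satisfiable.

For statement 2, take $K:=1+\lfloor\log_3\omega\rfloor$. The spread is at most $\omega$, the reduction is polynomial by (8), and $K/24\ge(\ln\omega)/27$.

For statement 3, choose a positive integer $c$ with $\gamma(2+1/c)<1$, and take $K:=\lceil\log_2\nu\rceil^c$ for large $\nu$. By (8), the reduction is quasi-polynomial and $\log n=O(K^{2+1/c}\log^2K)$. Hence $\log^\gamma n=o(K)$. ∎

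## 5 Beyond One Track

### 5.1 Orienteering in the Plane

In orienteering with time windows, a walk of speed at most 1 is to visit as many customers as possible, each during its own time interval. There are no service times, and customers may share a site. In the plane, a minimal headway can be simulated by a long path through a tiny, fine grid.

Let $\mathcal B_K$ have $n$ trains, and put $\zeta:=1/(26S_K)$ and $q:=4n/\zeta^2$. For each running time $p$ that occurs, take a square grid with mesh $1/q$, with $2n/\zeta$ points per side, and with a corner at the *anchor* $(p/2,0)$. It has $nq$ points, all within distance $\zeta$ of the anchor. Run a snake path through the grid, and give each train $i$ with $p_i=p$ its own $q$ consecutive points as *sites*. At each of them place $w_i$ customers with the window

$$[\,r_i+p_i/2,\ \ d_i+p_i/2+3/4\,].$$

A schedule of weight $w$ gives a walk that visits $qw/2$ customers. For the trip $(i,t)$, leave the anchor at time $t+p_i/2$, visit $q/2$ consecutive sites of train $i$, and return. The visits take place within $\zeta+1/2\le3/4$ time units, and the whole excursion within one. By (2), there is enough time to reach the next anchor.

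Conversely, let a walk serve distinct sites at times $s_1<s_2<\cdots$. If site $c$ belongs to train $i_c$, create the event $(i_c,t_c,1/q)$ with $t_c:=s_c-p_{i_c}/2$. A step within one grid takes time at least $1/q$. A step between the grids of $p\ne p'$ takes time at least $|p-p'|/2-2\zeta\ge1/4$. All windows lie in $[0,2S_K]$, so there are at most $8S_K$ steps of the second kind. The inequality

$$t_{c+1}-t_c\ge(p_{i_c}-p_{i_{c+1}})^++1/q$$

holds for steps of the first kind. Since $1/q\le\zeta$, it fails by at most $3\zeta$ for those of the second. As $24\zeta S_K+1/q\le1$, summation gives (9). The events thus form a relaxed schedule, and the number of customers served is $q$ times its weight.

By Lemmas 6 and 7, the optimum is at least $qKL_K/4$ if the formula is satisfiable and less than $12qL_K$ otherwise. The size still obeys (8). Choosing $K$ as an arbitrarily large constant, or as in the proof of statement 3, we obtain:

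**Theorem 3.** *Orienteering with time windows in the Euclidean plane, with $N$ customers of unit prize, one window per customer and no service times, has no polynomial constant factor approximation unless P = NP. For fixed $\gamma<1/2$, it has no polynomial $O(\log^\gamma N)$-approximation unless every problem in NP has a deterministic quasi-polynomial algorithm.*

The walk above may start and end anywhere. A depot with a sufficiently early start and late return changes nothing, so the theorem also covers the rooted problem.

### 5.2 Two Tracks

The lower bounds of Theorem 2 apply to every model for networks that includes the one-track problem. The upper bound, however, already fails on two consecutive tracks if trains may overtake at the station between them.

Take a label cover instance. Number its vertices $1,\dots,m$, with $V_1$ first, and its edges $1,\dots,|E|$. Let the trip $(v,a,e)$ depart at time $(2Qv+a)|E|+e$ and arrive at time $(2Qv+2Q+1-a)|E|+e$. With unit minimal headways, two distinct trips of this form on one track conflict exactly if they have the same vertex and different labels.

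For every edge $e=xy$ and label $a$, create a train of weight 1. It makes the trip $(x,a,e)$ on the first track, waits at the station, and makes the later trip $(y,\pi_e(a),e)$ on the second. A set of trains is conflict-free exactly if it assigns at most one label to each vertex, and it then contains at most one train per edge. The optimum is therefore the maximum number of edges that a labeling can satisfy.

**Observation 3.** *On two consecutive tracks with a station of unlimited capacity between them, with running times depending on train and track, and with prescribed departure times on both tracks, the maximum number of trains has no polynomial constant factor approximation unless P = NP. This holds even for unit minimal headways.*

## Bibliography

Arora, Lund, Motwani, Sudan & Szegedy (1998). Proof Verification and the Hardness of Approximation Problems. *Journal of the ACM 45(3), 501–555.*

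arXiv:2612.20885 (2026). *Directed k-Tour, k-Stroll, and Orienteering: Constant-Factor Approximations and the Effect of Time Windows.* Preprint.

Bansal, Blum, Chawla & Meyerson (2004). Approximation Algorithms for Deadline-TSP and Vehicle Routing with Time-Windows. In *Proc. STOC*, pp. 166–174.

Bar-Noy, Guha, Naor & Schieber (2001). Approximating the Throughput of Multiple Machines in Real-Time Scheduling. *SIAM Journal on Computing 31(2), 331–352.*

Bar-Yehuda, Even & Shahar (2005). On Approximating a Geometric Prize-Collecting Traveling Salesman Problem with Time Windows. *Journal of Algorithms 55(1), 76–92.*

Borndörfer & Schlechte (2007). Models for Railway Track Allocation. In *Proc. ATMOS*, volume 7 of *OASIcs*, pp. 62–78.

Caprara, Fischetti & Toth (2002). Modeling and Solving the Train Timetabling Problem. *Operations Research 50(5), 851–861.*

Chekuri & Korula (2007). *Approximation Algorithms for Orienteering with Time Windows.* arXiv:0711.4825.

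Chen & Har-Peled (2006). The Orienteering Problem in the Plane Revisited. In *Proc. SoCG*, pp. 247–254.

Grötschel, Lovász & Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.

Halperin & Krauthgamer (2003). Polylogarithmic Inapproximability. In *Proc. STOC*, pp. 585–594.

Lukac (2004). Holes, Antiholes and Maximal Cliques in a Railway Model for a Single Track. ZIB Report 04-18, Zuse-Institut Berlin.

Lund & Yannakakis (1994). On the Hardness of Approximating Minimization Problems. *Journal of the ACM 41(5), 960–981.*

Raz (1998). A Parallel Repetition Theorem. *SIAM Journal on Computing 27(3), 763–803.*

Schlechte (2012). *Railway Track Allocation: Models and Algorithms.* PhD thesis, Technische Universität Berlin.

Tsitsiklis (1992). Special Cases of Traveling Salesman and Repairman Problems with Time Windows. *Networks 22, 263–282.*
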